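# Mode Survival via Sampler Variance: A Phase Transition for Diffusion Policy in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion policies are used in online reinforcement learning (RL) because they can be multimodal. The DIPO algorithm of Yang et al. (2023) trains such a policy by sampling actions, moving them up the critic, and refitting. We ask whether the modes survive this loop when the score is exact and the data are unlimited.

The answer depends on the reverse variance of the sampler. Write this variance as $\beta^{\lambda}\tilde\beta^{1-\lambda}$, between the two standard DDPM choices, and suppose that one step raises a large signal-to-noise ratio $t$ by about $ht^q$. For small $h$, we prove a phase transition at $\lambda=q/3$. Below it, every nearly deterministic policy locks in, even on the worst peak of the critic. Above it, every peak keeps a weight bounded below independently of the number of steps. The threshold is the same for every dimension and every finite arrangement of peaks. The two samplers written down for DIPO lie on opposite sides of it.

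## 1 Introduction

A Gaussian policy has one mode, while a diffusion policy can have many. This is the motivation for DIPO (Yang et al., 2023), and their Theorem 4.3 bounds the error made in reproducing a given policy once. Online training repeats that operation, each time on its own output. A bias of order $h$ per round can then reshape the policy in about $1/h$ rounds.

Their policy improvement step, the *action gradient*, does not oppose such a drift. It moves each action to a nearby peak of the critic and transfers no mass between peaks. This raises three questions. Does a multimodal diffusion policy stay multimodal? What decides which modes remain? Does it matter which of the usual samplers is used?

### 1.1 Our Main Work

**A Phase Transition for Mode Survival.** Theorem 4.4 shows that the loop locks in on one mode when $\lambda<q/3$ and the policy starts near it. When $\lambda>q/3$, the loop preserves all modes. The critical exponent is $1/3$, $1/2$ and $2/3$ for the log-SNR-uniform, cosine and uniform-time schedules, respectively. The theorem allows moving peaks and weak reward-based reweighting.

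**An Expansion for Rare Modes.** The proof rests on a first-order expansion of the generated weights with *relative* error, valid for weights as small as $\exp(-h^{-c})$. We then find the sign of its leading term for rare modes in an arbitrary configuration.

**Opposite Limits for the Two DIPO Samplers.** Yang et al. derive the update in their Eq. (12), with variance $\beta/\alpha$. They implement their Algorithm 3, with variance $\tilde\beta$, and treat the two as equivalent. For two peaks, Theorem 5.1 shows that the first drives the weights to nearly $(1/2,1/2)$. The second, started from pure noise with symmetric basins, eliminates the minority for every schedule and every number of steps.

### 1.2 Paper Organization

Section 2 defines the loop, and Section 3 explains the constant $1/3$. Section 4 states the phase transition. Section 5 treats two peaks. Section 6 discusses related work. The proofs are in the appendices.

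## 2 Reinforcement Learning with the Action Gradient

### 2.1 The Training Loop

Fix a state $\mathbf s$ of a Markov decision process with actions in $\mathbb R^p$. In round $n$, a diffusion model is fitted to a law $\pi_n$ of actions at $\mathbf s$. Actions are sampled from the model and updated by
$$a\leftarrow a+\eta\nabla_aQ_n(\mathbf s,a).$$
The law of the updated actions is $\pi_{n+1}$.

We use the exact score of $\pi_n$ and infinitely many samples. We also run the action gradient to convergence; Remark 4.5 relaxes this. Thus $\pi_n=\sum_{i=1}^Nw_i^n\delta_{a_i^n}$ is supported on peaks of the critic.

Let $\Phi_i(w^n)$ be the probability that a sampled action is carried to peak $i$. The weights evolve by
$$w_i^{n+1}=e^{\zeta_i^n}\Phi_i(w^n).\tag{1}$$
DIPO has $\zeta=0$. We allow any small $\zeta$ that keeps the total weight equal to one, such as a normalized reweighting by reward.

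### 2.2 The Sampler

List the noise levels $0\le\bar\alpha_0<\dots<\bar\alpha_K<1$ in sampling order, and put
$$\alpha_k=\frac{\bar\alpha_k}{\bar\alpha_{k+1}},\qquad \beta_k=1-\alpha_k,\qquad \tilde\beta_k=\beta_k\frac{1-\bar\alpha_{k+1}}{1-\bar\alpha_k}.$$
Starting from $\hat a_0\sim\mathcal N(0,I)$, the DDPM sampler (Ho et al., 2020) iterates
$$\hat a_{k+1}=\frac1{\sqrt{\alpha_k}}\Big(\hat a_k-\frac{\beta_k}{\sqrt{1-\bar\alpha_k}}\,\epsilon_k(\hat a_k)\Big)+\sigma_kz_k,\tag{2}$$
where $\epsilon_k$ is the exact noise predictor and the $z_k$ are independent standard Gaussians.

We work with the signal-to-noise ratio (SNR). Set
$$t_k=\frac{\bar\alpha_k}{1-\bar\alpha_k},\qquad \Delta_k=t_{k+1}-t_k,\qquad y_k=\frac{\sqrt{\bar\alpha_k}}{1-\bar\alpha_k}\hat a_k,\qquad 1+\delta_k=\frac{\sigma_k^2}{\tilde\beta_k}.$$
For $\pi=\sum_jw_j\delta_{a_j}$, the posterior weights are
$$u_j(t,y)=\frac{w_j\exp(a_j\cdot y-t|a_j|^2/2)}{\sum_lw_l\exp(a_l\cdot y-t|a_l|^2/2)}.\tag{3}$$
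Let $m$ and $\Sigma$ be the posterior mean and covariance. Substituting $\epsilon_k=(\hat a_k-\sqrt{\bar\alpha_k}\,m)/\sqrt{1-\bar\alpha_k}$ into (2) gives
$$y_0\sim\mathcal N\big(0,t_0(1+t_0)I\big),\qquad y_{k+1}=y_k+\Delta_km(t_k,y_k)+\sqrt{\Delta_k(1+\delta_k)}\,z_k.\tag{4}$$
This form also covers $t_0=0$. The final denoising step returns $m(t_K,y_K)+\sigma_*z_K$, where $\sigma_*=0$ in the usual implementation.

The variance $\sigma_k^2=\beta_k^\lambda\tilde\beta_k^{1-\lambda}$ of Nichol and Dhariwal (2021) corresponds to
$$1+\delta_k=\Big(\frac{1+t_{k+1}}{1+t_k}\Big)^\lambda.\tag{5}$$
The variance $\beta_k/\alpha_k$ corresponds to $1+\delta_k=t_{k+1}/t_k$.

## 3 Motivation: A View from a Rare Peak

This section is informal; Appendix D contains the rigorous argument.

Place a peak of weight $e^{-L}$ at distance $D$ from a dominant peak. On trajectories that end at the rare peak, the posterior switches to it near SNR $\tau=2L/D^2$. Suppose that $\Delta\approx ht^q$ and $\delta\approx\lambda ht^{q-1}$.

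Excess noise helps these trajectories throughout $[0,\tau]$. The gain in log-weight is about $\frac{D^2}2\int_0^\tau\delta\,dt$. Freezing the drift during each step delays the switch, at a cost of about $\frac{D^2}{2}\cdot\frac13\Delta(\tau)$. The net change is
$$\frac{hD^2\tau^q}{2q}\Big(\lambda-\frac q3\Big).$$

The factor $1/3$ has a probabilistic meaning. The posterior weight of the rare peak is a martingale. Conditioned to reach $1$, it is a time change of a three-dimensional Bessel process, whose mean time from $0$ to $1$ is $1/3$.

With more peaks, a trajectory may pass through intermediate peaks or meet ties, and this calculation can fail. The proof identifies, in every configuration, the peaks to which it still applies and shows that controlling them is enough.

## 4 Diffusion Policy under Retraining

### 4.1 Assumptions

**Assumption 4.1 (Persistent Peaks).** There are constants $N\ge2$ and $R,d,\rho>0$ such that, in every round, $|a_i^n|\le R$ and $|a_i^n-a_j^n|\ge d$ for $i\ne j$. The action gradient is a measurable map $G_n:\mathbb R^p\to\{a_1^{n+1},\dots,a_N^{n+1}\}$ that equals $a_i^{n+1}$ within distance $\rho$ of $a_i^n$.

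The basic example is a fixed critic with $N$ nondegenerate local maxima that attract almost every action. The critic may also change with the policy, provided its peaks persist. Nothing is assumed about their heights.

**Assumption 4.2 (Sampler with Exponents $q\ge1$ and $\lambda\ge0$).** The sampler is indexed by a small $h>0$. Put $T=h^{-1/(20q)}$. For a constant $C_0$,
$$t_0,\sigma_*^2\le C_0h,\qquad t_K\ge T,\qquad K\le C_0h^{-1}\log(1/h),\qquad 0\le\delta_k\le C_0.$$
Whenever $t_k<T$,
$$|\Delta_k-h(1+t_k)^q|\le C_0h(1+t_k)^{q-1},\qquad |\delta_k-\lambda h(1+t_k)^{q-1}|\le C_0h(1+t_k)^{q-2}.\tag{6}$$

With the variance (5), the following schedules satisfy Assumption 4.2 (Appendix B.1). In the first and third rows, take $t_0\asymp h^2$ and $t_K\asymp1/h$.

| Schedule | Noise levels | $q$ | $q/3$ |
|---|---|---|---|
| Uniform in log-SNR | $t_{k+1}=e^ht_k$ | $1$ | $1/3$ |
| Cosine, without offset | $\bar\alpha_k=\sin^2(kh/2)$, $(K+1)h=\pi$ | $3/2$ | $1/2$ |
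| Uniform in Ornstein–Uhlenbeck time | $\bar\alpha_k=e^{-(K+1-k)h}$ | $2$ | $2/3$ |

The variance $\tilde\beta$ has $\lambda=0$ on all three schedules. The third is the grid analyzed by Yang et al., and on it their Eq. (12) has $\lambda=1$.

All constants below depend only on $N,p,R,d,\rho,q,\lambda,C_0$.

### 4.2 The Weights after One Round

Let $\kappa$ be the first index with $t_\kappa\ge T$. Let $\Delta(t)$ and $\delta(t)$ equal $\Delta_k$ and $\delta_k$ on $[t_k,t_{k+1})$ for $k<\kappa$, and zero elsewhere.

Under $\mathbb E_i$, evaluate the posterior (3) along $Y_t=ta_i+B_t$, where $B$ is a standard Brownian motion. With $x=a_i-m$, define
$$F_i(w)=\frac12\int_0^\infty\mathbb E_i\Big[\delta(t)\big(|x|^2-\operatorname{tr}\Sigma\big)-\Delta(t)\big(x^\top\Sigma x-\operatorname{tr}\Sigma^2\big)\Big]dt.\tag{7}$$

**Proposition 4.3 (Relative Expansion).** Under Assumptions 4.1 and 4.2, uniformly in $w$,
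$$\Phi_i(w)=w_i\big(1+F_i(w)+O(t_0+h^{5/4})\big)+O(e^{-cT}).\tag{8}$$

### 4.3 Long-Run Analysis of Diffusion Policy

**Theorem 4.4 (Phase Transition for Mode Survival).** Let Assumptions 4.1 and 4.2 hold with $\lambda\neq q/3$. Suppose that $|\zeta_i^n|\le\omega h$ in (1), for a fixed $\omega\ge1$. There are constants $c,C>0$, independent of $h$ and $\omega$, with the following property. Put
$$\varepsilon_*=\exp(-C\omega^{1/q}),\qquad \varepsilon_h=\exp\big(-c\,h^{-1/(40q)}\big),\qquad n_h=Ch^{-1}\log(1/h).$$
For all sufficiently small $h$:

1. **Lock-in.** If $\lambda<q/3$ and $w_i^0\ge1-\varepsilon_*$ for some $i$, then $w_i^n\ge1-\varepsilon_h$ for all $n\ge n_h$.
2. **Persistence.** If $\lambda>q/3$ and $\min_iw_i^0\ge\varepsilon_h$, then $\min_iw_i^n\ge\varepsilon_*$ for all $n\ge n_h$.

The constant $\varepsilon_*$ does not depend on $h$, whereas $\varepsilon_h$ vanishes faster than any power of $h$. Taking more sampling steps therefore slows the effect but does not remove it.

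Consider a one-state problem with an exact critic and peaks of unequal heights. In the first phase, a policy with weight $\varepsilon_*$ on the best peak and the rest on the worst loses almost all its weight on the best peak. Its reward decreases, even with reweighting in favor of the best peak. In the second phase, even an extremely rare peak recovers. The worst peak also keeps weight $\varepsilon_*$, which leaves a reward gap independent of $h$.

**Remark 4.5 (Finitely Many Gradient Steps).** Suppose that the critic is fixed, updated actions are clipped to a compact set, $\sigma_*>0$, and the $M$-step gradient map converges almost everywhere to $G$. Then Theorem 4.4 holds for the basin weights once $M\ge M_0(h)$. See Appendix E.3.

## 5 DIPO with Two Peaks

For two peaks, both phases can be described globally.

**Theorem 5.1 (Opposite Limits).** Let there be two fixed peaks, and let $\zeta=0$.

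1. Take variance $\tilde\beta$, $\sigma_*=0$, any $K\ge1$, and any schedule with $t_0=0$. Suppose that the action gradient sends each point between the peaks to the nearer one. If $1/2<w_1^0<1$, then $w_1^n$ increases strictly to $1$. Moreover, $w_2^n\le\exp(-\exp(c'2^n))$ for some $c'>0$ and all large $n$.
2. Take variance $\beta/\alpha$ on the uniform-time grid, under Assumptions 4.1 and 4.2 and with $t_0=o(h)$. For every $w_1^0\in(0,1)$,
$$\lim_{h\to0}\ \limsup_{n\to\infty}|w_1^n-1/2|=0.$$

Neither limit depends on which peak is higher. Part 1 does not extend to arbitrarily many peaks.

**Proposition 5.2 (Many Peaks Can Coexist).** Let $N\ge30$, let the peaks be the standard basis of $\mathbb R^N$, and send each action to the nearest peak. Take $\zeta=0$, variance $\tilde\beta$, $\sigma_*=0$, $K=1$, $t_0=0$ and $t_1=N$. Then the uniform policy is locally asymptotically stable.

## 6 Related Work

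### 6.1 Diffusion Models for Reinforcement Learning

The loop and the action gradient are due to Yang et al. (2023). Zhu et al. (2026) and Šiška and Zhang (2026) study convergence of Wasserstein policy updates, which also move actions along the critic's gradient. Those analyses use entropy regularization and do not pass the policy through a reverse diffusion sampler. Zhang et al. (2026) observe the loss of action modes in trained diffusion policies.

### 6.2 Retraining of Generative Models

Shumailov et al. (2024) describe collapse caused by statistical and approximation errors. Ferbach et al. (2024) show that idealized retraining on curated samples increases reward. Theorem 4.4 shows that the sampler can overrule weak selection.

The closest long-run result is that of Khelifa et al. (2026). They identify the limit produced by early stopping when fresh data are mixed in, and they bound discretization as a perturbation of that limit. In our loop the action gradient removes the smoothing due to early stopping, and discretization decides the outcome.

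### 6.3 Discretization of Diffusion Samplers

Proposition 4.3 is a weak-error expansion in the tradition of Talay and Tubaro (1990). Hurault et al. (2026) give such expansions for one pass of a diffusion sampler, with explicit formulas for Gaussian targets and their perturbations. Dennehy et al. (2026) study the sensitivity of the score to mixture weights. The dependence of majority amplification on the sampler is studied empirically in *How I Met Your Bias* (2025). We know of no earlier result that locates a variance threshold for mode survival.

The coordinates (3)–(4) come from stochastic localization (Eldan, 2013; Montanari, 2023). The Bessel description in Section 3 is classical. Our notion of persistence is modeled on permanence in population dynamics (Hofbauer and Sigmund, 1998).

## 7 Conclusion

With exact scores, the survival of modes under DIPO is governed by the sign of $\lambda-q/3$. The two standard DDPM variances fall on opposite sides of this threshold for all three schedules considered.

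We have not treated the critical case, learned scores or finite buffers. Theorem 4.4 gives no numerical bound on how small $h$ must be, and its lock-in statement is local when $N\ge3$.

## Appendix A. Review on Notations

Constants $c,C$ may change from line to line. We drop the round index and write $L_j=\log(1/w_j)$. Peaks of weight zero are omitted from sums, and $w_iF_i$ is read as zero if $w_i=0$.

For a fixed $i$, put $D_j=|a_j-a_i|$ and $\ell_j=\log(u_j/u_i)$. Under $\mathbb E_i$,
$$\ell_j(t)=L_i-L_j-tD_j^2/2+(a_j-a_i)\cdot B_t.\tag{A.1}$$
Itô's formula applied to (3) gives
$$du_j=u_j(a_j-m)\cdot(x\,dt+dB),\qquad dx=-\Sigma(x\,dt+dB).\tag{A.2}$$
Finally, define
$$g(t)=\mathbb E_i|x|^2,\qquad s(t)=\mathbb E_i\operatorname{tr}\Sigma,\qquad r(t)=\mathbb E_i\operatorname{tr}\Sigma^2.$$

## Appendix B. Auxiliary Results

### B.1 The Three Schedules

For $t_k<T$, Taylor expansion gives
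$$\Delta_k=hH(t_k)+O\big(h^2(1+t_k)^{2q-1}\big),$$
with $H(t)=t$, $\sqrt t(1+t)$ and $t(1+t)$, respectively. In each case $H(t)=(1+t)^q+O((1+t)^{q-1})$. Since $hT^q\to0$, this gives the first bound in (6), and (5) gives the second.

The ratio $(1+t_{k+1})/(1+t_k)$ is at most $4$ on the whole grid, so $\delta_k$ is bounded. On the third grid, the variance $\beta/\alpha$ gives $\delta_k=(e^h-1)(1+t_{k+1})\le e^h$ and $\sigma_*^2=e^h-1$. This is the case $\lambda=1$.

### B.2 Posterior Estimates

**Lemma B.1.** Each of $|x|^2$, $\operatorname{tr}\Sigma$, $x^\top\Sigma x$ and $\operatorname{tr}\Sigma^2$ is at most $C(1-u_i)$. The last two are also at most $C\operatorname{tr}\Sigma$. Moreover,
$$\mathbb E_i(1-u_i)\le\min\{1,Ne^{L_i/2-d^2t/8}\},\qquad s(t)\le Ct^{-1/2}.$$

*Proof.* The first claims follow from $|x|^2+\operatorname{tr}\Sigma=\sum_ju_jD_j^2$. Next, $u_j\le e^{\ell_j/2}$, and (A.1) gives
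$$\mathbb E_ie^{\ell_j/2}=e^{(L_i-L_j)/2-tD_j^2/8}.\tag{B.1}$$
Finally, $\operatorname{tr}\Sigma=\sum_{j<l}u_ju_l|a_j-a_l|^2$ and $u_ju_l\le e^{-|\ell_j-\ell_l|}$. The difference $\ell_j-\ell_l$ is Gaussian with variance at least $d^2t$, so its density is at most $Ct^{-1/2}$. ∎

### B.3 One Step of the Sampler

Fix posterior weights $u$ with mean $m$ and covariance $\Sigma$. Fix a point $a$ with $|a|\le R$, and put $x=a-m$ and $b_l=a_l-m$. Define
$$\mathcal Z(\xi)=\sum_lu_le^{b_l\cdot\xi-\Delta|b_l|^2/2},\qquad \psi(\xi)=\frac{e^{x\cdot\xi-\Delta|x|^2/2}}{\mathcal Z(\xi)},$$
$$\Lambda(\xi)=\frac{(1+\delta)^{-p/2}}{\mathcal Z(\xi)}\exp\Big(\frac{\delta|\xi|^2}{2\Delta(1+\delta)}\Big).$$
Comparing Gaussian densities gives
$$\psi\,d\mathcal N\big(0,\Delta(1+\delta)I\big)=\Lambda\,d\mathcal N(\Delta x,\Delta I).\tag{B.2}$$

**Lemma B.2.** Let $\Delta+\delta\le\varepsilon$ with $\varepsilon$ small, and let $\xi=\Delta x+\sqrt\Delta z$ with $z$ standard Gaussian. Then $\mathbb E(\Lambda-1)^2\le C\varepsilon^2$ and
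$$\mathbb E\Lambda=1+\frac\Delta2\Big[\delta\big(|x|^2-\operatorname{tr}\Sigma\big)-\Delta\big(x^\top\Sigma x-\operatorname{tr}\Sigma^2\big)\Big]+O(\varepsilon^{5/2}).$$

*Proof.* The $b_l$ are bounded and have mean zero under $u$. Jensen's inequality and Hoeffding's lemma give $-C\Delta\le\log\mathcal Z\le C|\xi|^2$. Hence $|\log\Lambda|\le C\varepsilon(1+|z|^2)$, which proves the first claim.

Let $\nu=\mathcal N(0,\Delta(1+\delta)I)$ and $\nu'=\sum_lu_l\mathcal N(\Delta b_l,\Delta I)$. Then $\int\psi\,d\nu=\mathbb E\Lambda$ by (B.2), while $\int\psi\,d\nu'=1$.

Both laws are centered. Their covariances differ by $\Delta\delta I-\Delta^2\Sigma$, and their third and fourth moments differ by $O(\varepsilon^3)$. The derivatives of $\psi$ up to order five are bounded by $Ce^{C|\xi|}$. Taylor's formula therefore gives
$$\mathbb E\Lambda-1=\tfrac12\operatorname{tr}\big[(\Delta\delta I-\Delta^2\Sigma)\nabla^2\psi(0)\big]+O(\varepsilon^{5/2}).$$
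It remains to substitute $\nabla^2\psi(0)=xx^\top-\Sigma+O(\Delta)$. ∎

## Appendix C. Proof of Proposition 4.3

### C.1 Change of Measure up to SNR $T$

For $|a|\le R$, define
$$U_a(t,y)=\frac{e^{a\cdot y-t|a|^2/2}}{\sum_lw_le^{a_l\cdot y-t|a_l|^2/2}}.$$
Thus $u_i=w_iU_{a_i}$. A step with noise $\xi_k=y_{k+1}-y_k-\Delta_km$ multiplies $U_a$ by $\psi(\xi_k)$. Applying (B.2) at each step gives
$$\mathbb E\,U_a(t_\kappa,y_\kappa)=\mathbb E_aM_\kappa,\qquad M_k=M_0\prod_{l<k}\Lambda_l.\tag{C.1}$$
On the right, the path is $ta+B_t$ observed on the grid.

If $t_0=0$, then $M_0=1$. Otherwise, at $y=t_0a+B_{t_0}$,
$$M_0=\frac{(1+t_0)^{-p/2}\exp\big(|y|^2/(2+2t_0)\big)}{\sum_lw_le^{a_l\cdot y-t_0|a_l|^2/2}}.$$
Here $\log M_0=-\sum_lw_la_l\cdot y+O(t_0+|y|^2)$. Hence $\mathbb E_aM_0=1+O(t_0)$ and $\mathbb E_a(M_0-1)^2=O(t_0)$.

By (6), Lemma B.2 applies for $k<\kappa$ with $\varepsilon=Ch^{19/20}$. Put
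$$\gamma=t_0+K\varepsilon^2=O\big(h^{9/10}\log(1/h)\big).$$
The first two conditional moments of $\Lambda_k$ are $1+O(\varepsilon^2)$. The first two moments of $M_k$ are therefore $1+O(\gamma)$, and $\mathbb E_a|M_k-1|\le C\sqrt\gamma$.

Let $f_k=\mathbb E_a[\Lambda_k\mid\mathcal F_{t_k}]-1$, so that $|f_k|\le C\varepsilon^2$. Then
$$\mathbb E_aM_\kappa=\mathbb E_aM_0+\sum_{k<\kappa}\mathbb E_a[M_kf_k]=1+\sum_{k<\kappa}\mathbb E_af_k+O(t_0+\gamma^{3/2}).$$

Take $a=a_i$ and insert Lemma B.2, at a total cost $O(K\varepsilon^{5/2})$. By (A.2), the expectations in (7) are uniformly Lipschitz in $t$. Replacing the sum by the integral thus costs $O(K\varepsilon^3)$. These two errors and $\gamma^{3/2}$ are all $O(h^{5/4})$, so
$$\mathbb E\,u_i(t_\kappa,y_\kappa)=w_i\big(1+F_i+O(t_0+h^{5/4})\big).\tag{C.2}$$

### C.2 The Remaining Steps Rarely Change the Peak

For $a=(a_j+a_l)/2$, we have
$$\sqrt{u_ju_l}=\sqrt{w_jw_l}\,e^{-t|a_j-a_l|^2/8}U_a.$$
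By (C.1), at step $\kappa$ this has expectation at most $2e^{-d^2T/8}$ whenever $j\ne l$. Let $J$ maximize $u_j$ at that step. Since $u_J\ge1/N$,
$$\mathbb E\sum_{l\ne J}\sqrt{u_l/u_J}\le Ce^{-cT}\quad\text{at step }\kappa.\tag{C.3}$$
In particular, $\mathbb E u_i(t_\kappa,y_\kappa)=\mathbb P(J=i)+O(e^{-cT})$.

Put $\mu=1/(2+2C_0)$ and $W_k=\sum_{l\ne J}(u_l/u_J)^\mu$ for $k\ge\kappa$. By (C.3) and Jensen's inequality, $\mathbb EW_\kappa\le Ce^{-cT}$. Choose $c_1>0$ so that $W_k\le c_1$ implies $|m-a_J|\le\min\{d/4,\rho/2\}$.

Write $v=a_l-a_J$. While $W_k\le c_1$, the next increment of $\log(u_l/u_J)$ is conditionally Gaussian with mean
$$\Delta_k\big[v\cdot(m-a_J)-|v|^2/2\big]\le-\Delta_k|v|^2/4$$
and variance at most $(1+C_0)\Delta_k|v|^2$. By the choice of $\mu$, the process $W_k$, stopped on exceeding $c_1$, is a nonnegative supermartingale. This holds however large the remaining steps are.

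The probability that $W_k$ ever exceeds $c_1$ is therefore at most $Ce^{-cT}$. Also, $\mathbb P(\sigma_*|z_K|>\rho/2)\le Ce^{-c/h}$. Outside these two events, the action is carried to peak $J$. Together with (C.2), this proves (8). ∎

## Appendix D. Growth Rate of a Rare Peak

**Proposition D.1.** For all $w$, we have $|F_i|\le Ch(1+L_i)^{q+1}$. If $\lambda\ne q/3$, there are constants $\theta\in(0,1)$ and $c,L_*>0$ such that the following hold whenever $L_*\le L_i\le\sqrt T$.

- **(a)** If $\lambda>q/3$ and every $j$ satisfies either $L_j\le\theta L_i$ or $L_j\ge L_i$, then $F_i\ge chL_i^q$.
- **(b)** If $\lambda<q/3$ and $L_j\ge(1-\theta)L_i$ for all but one index $j$, then $F_i\le-chL_i^q$.

The first bound follows from (6) and Lemma B.1. We prove (a) and (b) below, writing $L=L_i$ and $u=u_i$.

### D.1 Reduction to Two Integrals

By (A.2), $g'=-2\mathbb E_i[x^\top\Sigma x]+r$. Consequently,
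$$-\mathbb E_i\big[x^\top\Sigma x-\operatorname{tr}\Sigma^2\big]=(g'+r)/2.$$

In (7), replace $\Delta(t)$ by $h(1+t)^q$ and $\delta(t)$ by $\lambda h(1+t)^{q-1}$, and drop the term $\delta\operatorname{tr}\Sigma$. By (6) and Lemma B.1, the error is at most
$$Ch\int_0^\infty\big[(1+t)^{q-2}g+(1+t)^{q-1}s\big]dt+Ch\int_{[0,t_0]\cup[T,\infty)}(1+t)^q\,\mathbb E_i(1-u)\,dt.$$
For $1\le L\le\sqrt T$, this is $O(hL^{q-1/2})$. Integrating $g'$ by parts now gives
$$\frac{F_i}h=\frac12\Big(\lambda-\frac q2\Big)I_1+\frac14I_2+O(L^{q-1/2}),\tag{D.1}$$
where
$$I_1=\int_0^\infty(1+t)^{q-1}g\,dt,\qquad I_2=\int_0^\infty(1+t)^qr\,dt.$$

Suppose that (a) or (b) fails for every choice of constants. Take a sequence of counterexamples with $L\to\infty$, $\theta\to0$ and $c\to0$. Along a subsequence, the peaks converge, $i$ is fixed, and there is a fixed set $A$ with
$$L_j=o(L)\quad(j\in A),\qquad L_j\ge(1-o(1))L\quad(j\notin A).$$
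The heaviest peak has $L_j\le\log N$, so $A$ is nonempty. In case (b), $A$ is a singleton.

Put $D=\min_{j\in A}D_j$, $\tau=2L/D^2$ and $A_0=\{j\in A:D_j/D\to1\}$. We will show that
$$\frac{I_1}{D^2\tau^q}\to\frac1q,\qquad \liminf\frac{I_2}{D^2\tau^q}\ge\frac13,\qquad\text{and}\qquad \frac{I_2}{D^2\tau^q}\to\frac13\ \text{ if }|A|=1.\tag{D.2}$$
By (D.1), it follows that $\liminf F_i/(hD^2\tau^q)\ge(\lambda-q/3)/(2q)$, with convergence to that value if $|A|=1$. Since $D^2\tau^q\asymp L^q$, this contradicts the choice of the sequence.

### D.2 The First Integral

For fixed $\nu>0$, (A.1) gives
$$\ell_j(\nu\tau)=L\big(1-L_j/L-\nu D_j^2/D^2\big)+O_{\mathbb P}(\sqrt L).$$
If $\nu<1$, the posterior concentrates on $A_0$. If $\nu>1$, it concentrates on $i$.

Since $g+s=\mathbb E_i\sum_ju_jD_j^2$ and $s(\nu\tau)\to0$, we obtain
$$g(\nu\tau)/D^2\to\mathbf 1_{\{\nu<1\}},\qquad \mathbb E_i[1-u(\nu\tau)^2]\to\mathbf 1_{\{\nu<1\}}\qquad(\nu\ne1).\tag{D.3}$$
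By Lemma B.1, both expressions are bounded by $Ce^{-c\nu}$. Dominated convergence proves the claim about $I_1$.

### D.3 Lower Bound for the Second Integral

Let $\Gamma_t=\int_0^tu^2|x|^2\,dt'$. By (A.2),
$$u_t^2-3\Gamma_t\quad\text{is a martingale}.\tag{D.4}$$
Hence $\mathbb E_i[\Gamma_\infty-\Gamma_t\mid\mathcal F_t]\le1/3$, and
$$\mathbb E_i\Gamma_\infty^2=2\,\mathbb E_i\int_0^\infty(\Gamma_\infty-\Gamma_t)\,d\Gamma_t\le2/9.$$

Write $x=(1-u)b$, so that $b$ is $a_i$ minus the posterior mean of the other peaks. The law of total covariance gives $\Sigma\succeq u(1-u)bb^\top$. Therefore
$$\operatorname{tr}\Sigma^2\ge|b|^2u^2|x|^2.\tag{D.5}$$

Let $\tau'=\max_{j\in A}2(L-L_j)/D_j^2=(1+o(1))\tau$. For fixed $M$, consider the window $[t_-,t_+]$ with $t_\pm=\tau'\pm M\sqrt\tau$.

At $t_-$, the maximizing index has $\mathbb E_i\ell_j\ge Md^2\sqrt\tau/2$. At $t_+$, every $j\ne i$ has $\mathbb E_i\ell_j\le-Md^2\sqrt\tau/2$. The standard deviations are $O(\sqrt\tau)$. Thus (D.4) gives
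$$\liminf\mathbb E_i[\Gamma_{t_+}-\Gamma_{t_-}]\ge1/3-\epsilon_M,\qquad\text{where }\epsilon_M\to0\text{ as }M\to\infty.\tag{D.6}$$

Next we show that $|b|/D\to1$ uniformly on the window, in probability. On the window, $\ell_j=o_{\mathbb P}(L)$ uniformly for $j\in A_0$. For the other $j\ne i$, we have $\ell_j\le-cL$ throughout with probability tending to one.

For distinct $j,l\in A_0$, the process $\ell_j-\ell_l$ is a Brownian motion with variance rate at least $d^2$ and drift $o(1)$. At $t_-$ it is Gaussian with standard deviation at least $c\sqrt\tau$, while its oscillation over the window is $o_{\mathbb P}(\sqrt\tau)$. Hence its minimum absolute value on the window tends to infinity in probability.

A single peak of $A_0$ therefore carries all but a vanishing fraction of $1-u$ throughout the window. This proves the claim about $b$.

By the second-moment bound on $\Gamma_\infty$, an event of vanishing probability contributes $o(1)$ to (D.6). Combining (D.5) and (D.6) gives $\liminf I_2/(D^2\tau^q)\ge1/3-\epsilon_M$. Now let $M\to\infty$.

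### D.4 Upper Bound When $A=\{j_0\}$

If the posterior is supported on $\{i,j_0\}$, then $\operatorname{tr}\Sigma^2=D^2u^2|x|^2$. Both sides are polynomials in the posterior weights with bounded coefficients. In general, therefore,
$$\operatorname{tr}\Sigma^2\le D^2u^2|x|^2+C\sum_{j\ne i,j_0}u_j.$$
For each $j$ in this sum, use $u_j\le u_j/u_{j_0}$ together with (A.1), and also (B.1). This gives
$$\mathbb E_iu_j\le\min\big\{e^{-L+o(L)+Ct},\ e^{o(L)-d^2t/8}\big\}.$$
Splitting the integral at $t=L/(2C)$ shows that $\int(1+t)^q\mathbb E_iu_j\,dt\to0$.

Finally, (D.4), integration by parts and (D.3) give
$$\int_0^\infty(1+t)^q\mathbb E_i[u^2|x|^2]\,dt=\frac{1-w_i^2}3+\frac q3\int_0^\infty(1+t)^{q-1}\mathbb E_i[1-u^2]\,dt=(1+o(1))\frac{\tau^q}3.$$
This completes (D.2) and proves Proposition D.1. ∎

## Appendix E. Proof of Theorem 4.4

Primes denote values in the next round. All preceding estimates are uniform over configurations, so the peaks may change between rounds. Recall that $\sqrt T=h^{-1/(40q)}$.

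### E.1 Lock-in

Take $i=1$. Put $\varepsilon=1-w_1\le\varepsilon_*$ and $\mathcal L=\min_{j\ne1}L_j$. Then $\varepsilon/N\le e^{-\mathcal L}\le\varepsilon$.

Suppose first that $\mathcal L\le\sqrt T/2$. Proposition D.1(b) applies to every $j\ne1$ with $L_j\le(1+\theta)\mathcal L$, and gives $F_j\le-ch\mathcal L^q$. For the remaining $j\neq1$,
$$w_j|F_j|\le Ch\,e^{-L_j}(1+L_j)^{q+1}\le Ch\,e^{-\mathcal L}\le Ch\varepsilon.$$
Also $e^{-cT}\le h\varepsilon$ for small $h$. Summing (8) over $j\ne1$ gives
$$\varepsilon'\le e^{\omega h}\varepsilon\,(1-ch\mathcal L^q+Ch).$$
Choose the constant in $\varepsilon_*$ large enough that $\mathcal L^q$ is a large multiple of $\omega$. Since $q\ge1$ and $\mathcal L\ge\log(1/\varepsilon)$, we obtain $\varepsilon'\le\varepsilon^{1+ch}$.

If $\mathcal L>\sqrt T/2$, then (8) and the first bound of Proposition D.1 give $\varepsilon'\le e^{-\sqrt T/3}$ for small $h$. By induction,
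$$\log(1/\varepsilon_n)\ge\min\big\{(1+ch)^n\log(1/\varepsilon_0),\ \sqrt T/3\big\}.$$
This proves part 1.

### E.2 Persistence

Suppose that all $L_j\le\sqrt T$. Then (8) reads $\Phi_j=w_j(1+F_j+O(h))$, with $F_j=o(1)$. Hence $|L_j'-L_j|\le1$ for small $h$. If peak $j$ satisfies the hypothesis of Proposition D.1(a) and $L_j\ge C\omega^{1/q}$, then
$$L_j'\le L_j-chL_j^q\le(1-ch)L_j.\tag{E.1}$$

Some rare peaks may fail that hypothesis, so we use a weighted order statistic. Relabel the peaks so that $L_1\le\dots\le L_N$. With $\vartheta=\theta/2$, define
$$V=\max_j\vartheta^jL_j.$$
Then $V\le\max_jL_j\le\vartheta^{-N}V$. The $k$-th smallest new value is at most $\max_{j\le k}L_j'$. Therefore $V'\le\max_j\vartheta^jL_j'$ in the old labeling, and in particular $V'\le V+1$.

Suppose that $V\ge V_*:=C\omega^{1/q}$, with $C$ large. There are two cases for an index $j$.

- If $\vartheta^jL_j\le V/2$, then $\vartheta^jL_j'\le V/2+1\le(1-ch)V$.
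- If $\vartheta^jL_j>V/2$, then $L_j>V/2$. Every $l<j$ satisfies
$$L_l\le L_{j-1}\le\vartheta^{1-j}V<2\vartheta L_j=\theta L_j,$$
and every $l>j$ satisfies $L_l\ge L_j$. Thus (E.1) applies and gives $\vartheta^jL_j'\le(1-ch)V$.

Hence $V'\le(1-ch)V$ whenever $V\ge V_*$. Choose the constant in $\varepsilon_h$ so that $V_0\le\vartheta^N\sqrt T$. For small $h$, induction shows that all $L_j$ remain at most $\sqrt T$ and that
$$V_n\le\max\{V_*+1,\ (1-ch)^nV_0\}.$$
For $n\ge n_h$, this gives $\max_jL_j\le\vartheta^{-N}(V_*+1)\le C\omega^{1/q}$, which proves part 2. ∎

### E.3 Proof of Remark 4.5

Fix $h$. Let $S\pi$ be the output law of the sampler, and let $G^{(M)}$ be the $M$-step gradient map. Since $\sigma_*>0$ and $m$ is bounded, the densities of $S\pi$ have a common integrable bound. Dominated convergence gives
$$\sup_\pi W_1\big(G^{(M)}_\#S\pi,\ G_\#S\pi\big)\to0\qquad(M\to\infty).$$
The posterior mean is continuous in $\pi$. By Scheffé's lemma and compactness, $S$ is uniformly continuous from $W_1$ to total variation.

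The weights of $G_\#S\pi_n$ therefore satisfy (1) up to an additive error that tends to zero as $M\to\infty$, uniformly in $n$. For large $M$, this error is absorbed by the last term of (8), and the proof above applies. ∎

## Appendix F. Proofs for Section 5

### F.1 Proof of Theorem 5.1, Part 1

Let $D=|a_1-a_2|$, $X_k=\frac12\log(u_1/u_2)$ and $s_k=D^2\Delta_k/4$. Then (4) becomes
$$X_{k+1}=X_k+s_k\tanh X_k+\sqrt{s_k}\,z_k,\qquad \tanh X_0=2w_1-1,$$
with scalar standard Gaussians $z_k$. Peak 1 is selected when $X_K>0$.

We first show that
$$\mathbb E\tanh(x+s\tanh x+B_s)>\tanh x\qquad(x,s>0).\tag{F.1}$$
Put $\mu=\tanh x$, $Y_s=x+s\mu+B_s$, $\Theta=\tanh Y_s$ and $\varphi(s)=\mathbb E\Theta-\mu$. By Itô's formula,
$$\varphi'=\mathbb E[(1-\Theta^2)(\mu-\Theta)]=-\mathbb E[1-\Theta^2]\,\varphi+\operatorname{Cov}(\Theta^2,\Theta).$$
Given $|Y_s|=y$, the mean of $\Theta$ is $\tanh(y)\tanh\big((x+s\mu)y/s\big)$. This and $\Theta^2=\tanh^2y$ both increase strictly in $y$, so the covariance is positive. Since $\varphi(0)=0$, (F.1) follows.

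Let $v_k(x)=\mathbb E[\operatorname{sign}X_K\mid X_k=x]$, which is an odd function. We claim that $v_k>\tanh$ on $(0,\infty)$. This holds for $k=K$.

Assume it for $k+1$, and let $X_k=x>0$. Then $X_{k+1}$ is Gaussian with positive mean, so its density at each $y>0$ exceeds its density at $-y$. The odd function $v_{k+1}-\tanh$ therefore has nonnegative expectation. Now (F.1) gives $v_k(x)>\tanh x$.

Taking $k=0$ shows that $\Phi_1(w)>w_1$ for $1/2<w_1<1$. Since $\Phi_1$ is continuous, the iterates increase to $1$.

For the rate, put $\bar s=\sum_ks_k$. Since $\tanh\ge-1$,
$$\Phi_2(w)\le\exp\big(-(X_0-\bar s)^2/(2\bar s)\big)\qquad\text{when }X_0>\bar s.$$
Thus $L_2'\ge c''L_2^2$ for some $c''>0$ once $L_2$ is large. Iterating gives the stated rate. ∎

### F.2 Proof of Theorem 5.1, Part 2

Here $\lambda=1>q/3$. By Theorem 4.4, the orbit eventually stays in $[\varepsilon_*,1-\varepsilon_*]$.

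Write $u=u_1$ and
$$\chi(t)=\mathbb E_1\big[|x|^2-\operatorname{tr}\Sigma\big]=D^2\,\mathbb E_1[(1-u)(1-2u)].$$
By (A.2),
$$\chi'=-3D^4\,\mathbb E_1[u(1-u)^2(1-2u)]=-3\,\mathbb E_1\big[x^\top\Sigma x-\operatorname{tr}\Sigma^2\big].$$
As $h\to0$, we have $\Delta(t)/h\to t(1+t)$ and $\delta(t)/h\to1+t$. Lemma B.1 and (6) provide domination. Uniformly on the above interval,
$$\frac{F_1}h\to\frac12\int_0^\infty\Big[(1+t)\chi+\frac{t(1+t)}3\chi'\Big]dt=\frac16\int_0^\infty(2+t)\chi\,dt.$$

Let $\ell=\log(u/(1-u))$, and let $\ell_0$ be its initial value. The density of $\ell$ is proportional to $e^{\ell/2}$ times that of $\mathcal N(\ell_0,D^2t)$. The function
$$e^{\ell/2}(1-u)(1-2u)=\sqrt{u(1-u)}\,(1-2u)$$
is odd in $\ell$ and negative for $\ell>0$. Hence $\chi(t)$ has the sign of $1/2-w_1$.

By (8) and $t_0=o(h)$, the update is $w_1'=w_1+h(b(w_1)+o(1))$ uniformly on the interval, where $b$ is continuous and has the sign of $1/2-w_1$. Outside any fixed neighborhood of $1/2$, each round therefore moves $w_1$ toward $1/2$ by an amount of order $h$. Every round moves it by $O(h)$. The claim follows. ∎

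### F.3 Proof of Proposition 5.2

Here $y_1=Nw+\sqrt N z$. The selected peak maximizes $\mu_j+z_j$, where
$$\mu_j=(\log w_j+Nw_j)/\sqrt N.$$
At the uniform weights, $\partial\mu_j/\partial w_j=2\sqrt N$.

Let $e_N=\mathbb E\max_jz_j\le\sqrt{2\log N}$. At equal means, the derivative of the probability of selecting $j$ with respect to $\mu_j$ is $\mathbb E[z_j\mathbf 1_{\{j\text{ selected}\}}]=e_N/N$. By symmetry and invariance under a common shift, the Jacobian with respect to $\mu$ acts on zero-sum vectors as multiplication by $e_N/(N-1)$.

The Jacobian of $\Phi$ on the simplex is therefore a positive multiple of the identity, with factor
$$\frac{2\sqrt N\,e_N}{N-1}\le\frac{\sqrt{8N\log N}}{N-1}<1\qquad(N\ge30).$$
This proves local asymptotic stability. ∎
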